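# Note on covariance ranks in Cluster-DAGs with cycles: infinity is exactly $2r+1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cluster-DAG with cycles and known cluster sizes, d-separation is unchanged when large clusters are reduced to four variables, or even to three. For linear Gaussian models, d-separation is the case $r=1$ of a more general constraint: a conditional cross-covariance matrix has rank less than $r$ in every compatible acyclic graph. We determine how far the theory extends to these constraints. For every $r$, clusters can be reduced to $2r+1$ variables, and an example shows that $2r$ is too few. A minimum cut in the cluster graph gives the largest possible rank up to an error linear in the number of clusters. This cut can be twice the true rank, however large the clusters are. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time criterion has sublinear error.

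## 1 Definitions and notations

The setting is that of Yvernes (2025), who added cycles to the cluster-DAGs of Anand et al. (2023).

**Graphs.** A mixed graph has directed edges $\to$ and bidirected edges $\leftrightarrow$. It is an ADMG if it has no loop and no directed cycle. A calligraphic letter such as $\mathcal X$ denotes a set of clusters, and also the set of variables they contain.

**Cluster-DAGs.** A cluster-DAG (C-DAG) $\mathcal G^C$ is a mixed graph, possibly with loops and cycles, whose vertices are disjoint non-empty sets of variables. The size $\#V$ of each cluster $V$ is known. An ADMG on the variables is *compatible* with $\mathcal G^C$ if contracting the clusters yields exactly the edges of $\mathcal G^C$. Every cluster edge must thus be realised at least once.

We always assume that $\mathcal G^C$ is *admissible*, meaning that it has a compatible graph. In particular, the clusters of size one carry no loop and induce no directed cycle. For $k\ge2$, the C-DAG $\mathcal G^C_{\le k}$ has the same edges and has sizes $\min(\#V,k)$.

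**Queries.** A query $Q=(\mathcal X,\mathcal Y,\mathcal Z,\mathcal A,\mathcal B)$ consists of five sets of clusters, the first three pairwise disjoint. The mutilated graph $\mathcal G_{\overline{\mathcal A}\underline{\mathcal B}}$ is $\mathcal G$ without the edges that have an arrowhead in $\mathcal A$ or a tail in $\mathcal B$. Sets that we do not mention are empty.

**Linear Gaussian models.** A linear Gaussian model on an ADMG has covariance $\Sigma=(I-\Lambda)^{-\top}\Omega(I-\Lambda)^{-1}$. The matrix $\Lambda$ is supported on the directed edges. The matrix $\Omega$ is positive definite, and its off-diagonal part is supported on the bidirected edges. We write $\operatorname{rk}(\mathcal G,Q)$ for the largest rank of
$$\Sigma_{\mathcal X\mathcal Y\mid\mathcal Z}=\Sigma_{\mathcal X\mathcal Y}-\Sigma_{\mathcal X\mathcal Z}\Sigma_{\mathcal Z\mathcal Z}^{-1}\Sigma_{\mathcal Z\mathcal Y}$$
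over all such models on $\mathcal G_{\overline{\mathcal A}\underline{\mathcal B}}$.

## 2 Main problem

Yvernes (2025) asks when a d-separation holds in every compatible graph. He shows that clusters can be reduced to four variables, and gives an exact criterion that combines a search in an unfolded graph with an acyclicity test. Yvernes et al. (2025) improve four to three and show that three is optimal. Ferreira and Assaad (2025) show that ordinary d-separation in $\mathcal G^C$ already gives the answer when every cluster has at least two variables.

These results decide whether $\operatorname{rk}(\mathcal G,Q)$ is always zero. Known cluster sizes carry more information. In $X\to M\to Y$, for instance, the covariance between $X$ and $Y$ has rank at most $\#M$. Such constraints are testable, since the rank counts the non-zero canonical correlations. They also have a causal meaning: when $\mathcal A=\mathcal X$ and $\mathcal Z=\mathcal B=\emptyset$, the rank is that of the matrix of total effects of $\mathcal X$ on $\mathcal Y$. For a single graph, ranks are described by trek separation (Sullivant et al., 2010).

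**Problem 1.** Given $\mathcal G^C$ and $Q$, determine
$$\rho(\mathcal G^C,Q)=\max\{\operatorname{rk}(\mathcal G,Q):\mathcal G\text{ compatible with }\mathcal G^C\}.$$

We answer two questions about this problem.

**Q1: How many variables per cluster are needed to decide whether $\rho\ge r$?** The answer is exactly $2r+1$, and exactly $r+2$ for queries without conditioning (Theorems 1 and 2). The known value three is the case $r=1$.

**Q2: How accurate can an efficient criterion be?** With $n$ clusters, a minimum cut gives $\rho$ within $2n$ (Theorem 3). The cut can equal $2\rho$ for arbitrarily large clusters (Theorem 4). For some constant $\varepsilon>0$, achieving error $\varepsilon n$ is NP-hard, whatever fixed lower bound is imposed on the cluster sizes (Theorem 5).

## 3 A useful characterisation of the rank

An edge *survives* $Q$ if it belongs to $\mathcal G_{\overline{\mathcal A}\,\underline{\mathcal B\cup\mathcal Z}}$. This depends only on the corresponding cluster edge.

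**Definition 1 (Walk graph).** The digraph $W(\mathcal G,Q)$ has two nodes $v^\uparrow,v^\downarrow$ for each vertex $v\notin\mathcal Z$, and one node $z^\uparrow=z^\downarrow$ for each $z\in\mathcal Z$. Its arcs are:

- $u^\downarrow\to v^\downarrow$ and $v^\uparrow\to u^\uparrow$, for each surviving edge $u\to v$;
- $u^\uparrow\to v^\downarrow$ and $v^\uparrow\to u^\downarrow$, for each surviving edge $u\leftrightarrow v$;
- $v^\uparrow\to v^\downarrow$, for each $v\notin\mathcal Z$.

An *$r$-linkage* is a family of $r$ node-disjoint directed paths from $\mathcal X^\uparrow$ to $\mathcal Y^\downarrow$.

This is the state graph of the Bayes-ball algorithm (Shachter, 1998), so a $1$-linkage exists exactly when d-separation fails. The *mirror symmetry* exchanges $\uparrow$ with $\downarrow$ and reverses all arcs. It preserves the walk graph and swaps the roles of $\mathcal X$ and $\mathcal Y$.

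We use the trek separation theorem in the following form (Sullivant et al., 2010; Draisma et al., 2013). For an ADMG and any vertex sets $S,T$, the largest rank of $\Sigma_{ST}$ equals the largest number of node-disjoint paths from $S^\uparrow$ to $T^\downarrow$ in the walk graph built without conditioning.

**Lemma 1.** For an ADMG $\mathcal G$, we have $\operatorname{rk}(\mathcal G,Q)\ge r$ if and only if $W(\mathcal G,Q)$ has an $r$-linkage.

*Proof.* By the Schur complement formula,
$$\operatorname{rank}\Sigma_{\mathcal X\mathcal Y\mid\mathcal Z}=\operatorname{rank}\Sigma_{\mathcal X\cup\mathcal Z,\,\mathcal Y\cup\mathcal Z}-m,$$
where $m$ is the number of variables in $\mathcal Z$. Let $W_0$ be the walk graph of $\mathcal G_{\overline{\mathcal A}\underline{\mathcal B}}$ without conditioning. We compare $r$-linkages with families of $r+m$ disjoint paths from $(\mathcal X\cup\mathcal Z)^\uparrow$ to $(\mathcal Y\cup\mathcal Z)^\downarrow$ in $W_0$.

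- Given an $r$-linkage, cut it at each node of $\mathcal Z$, and add the path $z^\uparrow\to z^\downarrow$ for each unvisited $z$. This gives $r+m$ disjoint paths in $W_0$.
- Conversely, start from the $m$ paths $z^\uparrow\to z^\downarrow$ and augment them to a maximum family. Augmentation keeps every starting point and every endpoint in use. Hence each $z^\uparrow$ starts a path and each $z^\downarrow$ ends one, so no edge with a tail in $\mathcal Z$ is used. If the family has at least $r+m$ paths, identifying $z^\uparrow$ with $z^\downarrow$ and discarding cycles leaves at least $r$ paths from $\mathcal X^\uparrow$ to $\mathcal Y^\downarrow$. ∎

## 4 Basic properties

A total order $<$ on the variables is *valid* if, for every edge $U\to V$ of $\mathcal G^C$, some $u\in U$ precedes some $v\in V$. Let $\mathcal G_<$ contain all the bidirected edges allowed by $\mathcal G^C$, and all the allowed edges $u\to v$ with $u<v$.

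**Proposition 1 (Orders suffice).** The number $\rho(\mathcal G^C,Q)$ is the maximum of $\operatorname{rk}(\mathcal G_<,Q)$ over valid orders. It does not decrease when a cluster is enlarged.

*Proof.* If $<$ is valid, then $\mathcal G_<$ is compatible. If $\mathcal G$ is compatible, then any topological order $<$ of $\mathcal G$ is valid and $\mathcal G\subseteq\mathcal G_<$. Adding edges preserves linkages. Inserting variables preserves both linkages and validity. ∎

We need two classical facts on disjoint paths. The first concerns a fixed set $S$ of nodes in a digraph. The sets of endpoints of node-disjoint paths starting in $S$ are the independent sets of a matroid (Perfect, 1968; Mason, 1972). The second is a form of minimum-cost flow duality.

**Lemma 2 (Levels).** Consider a finite digraph whose arcs have cost $0$ or $1$. Let $L$ be a cheapest family of $r\ge1$ node-disjoint paths between two given node sets. There are an integer $\omega$ and, for each node $x$, integers $p^-(x),p^+(x)\in[0,\omega]$ such that:

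- (a) $p^-(y)\le p^+(x)+\operatorname{cost}(x\to y)$ for every arc, with equality on the arcs of $L$;
- (b) $p^-(x)\le p^+(x)$ if $x$ is on $L$, and $p^-(x)\ge p^+(x)$ otherwise;
- (c) each path of $L$ starts with $p^-=0$ and ends with $p^+=\omega$.

*Proof.* Split each node into an arc $x^-\to x^+$ of capacity one and cost zero. Attach a source and a sink by arcs of cost zero. Give infinite capacity to all arcs except the split ones. By integrality, $L$ is a minimum-cost flow of value $r$.

The optimality conditions (Ahuja et al., 1993, Chapter 9) give an integer potential $p$. Its increase along an arc is at most the cost if the arc is unsaturated, and at least the cost if the arc carries flow. Normalise $p$ to be $0$ at the source, let $\omega$ be its value at the sink, and put $p^\pm(x)=p(x^\pm)$. This gives (a)–(c). Clipping all values to $[0,\omega]$ changes nothing along $L$ and preserves the inequalities. ∎

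Arcs of cost zero are called *free*. A node $x$ is a *gate of level $\ell$* if $p^-(x)<\ell\le p^+(x)$. By (b), such a node lies on $L$. An arc $x\to y$ of $L$ of cost one is also called a gate, and its level is $p^-(y)=p^+(x)+1$. Two properties follow.

- **(G1)** For $1\le\ell\le\omega$, each path of $L$ has exactly one gate of level $\ell$, because the potential increases monotonically along it from $0$ to $\omega$. There are therefore $r$ gates of level $\ell$.
- **(G2)** A path of free arcs that starts with $p^-<\ell$ and ends with $p^+\ge\ell$ contains a gate of level $\ell$, namely its first node with $p^+\ge\ell$.

## 5 Ranks in C-DAGs

### 5.1 Reducing the size of the clusters

The known reductions shorten a single connecting path by moving its edges inside a cluster. With several paths, another path may occupy the nodes that a shortcut needs. We therefore optimise all the paths together.

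Fix $r\ge1$, a valid order with an $r$-linkage, and a cluster $V$. To *rebuild* $V$ is to delete its variables and insert new ones, so that the order is still valid and still has an $r$-linkage. The variables outside $V$ keep their relative order. As in the minimal compatible graph of Yvernes (2025), we always put one new variable $t$ at the very beginning and another at the very end. Validity is then automatic.

Let $\mathrm{Pa}$, $\mathrm{Ch}$ and $\mathrm{Sp}$ be the sets of variables outside $V$ whose cluster $U$ has a surviving edge $U\to V$, $V\to U$ and $U\leftrightarrow V$, respectively.

**Lemma 3.** If $V\in\mathcal X\cup\mathcal Y\cup\mathcal Z$, then $V$ can be rebuilt with at most $r+2$ variables.

*Proof.* Besides the two extreme variables, we use one new variable for each path that meets $V$.

- Suppose $V\in\mathcal Z$. The path first enters $V$, and last leaves it, through $\mathrm{Pa}\cup\mathrm{Sp}$. Replace the section in between by a new variable placed after all outside variables.
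- Suppose $V\in\mathcal X$, and consider the last node of the path in $V$. If it is $v^\uparrow$, replace $v$ by a new variable placed after all outside variables, and start the path there. If it is $v^\downarrow$, replace $v$ by a new variable placed before all outside variables, and start the path with $v^\uparrow\to v^\downarrow$.
- The case $V\in\mathcal Y$ is the mirror image. ∎

From now on, $V\notin\mathcal X\cup\mathcal Y\cup\mathcal Z$.

**Definition 2 (Jump network).** The network $N$ consists of the walk graph restricted to the outside variables, and one further node $t$ with arcs $b^\uparrow\to t\to b^\downarrow$ for all $b\in\mathrm{Ch}$. All these arcs are free. For $a\in\mathrm{Pa}$, $d\in\mathrm{Sp}$ and $b,b'\in\mathrm{Ch}$, we add the following arcs of cost one, called *jumps*:

- *descents* $d^\uparrow\to b^\downarrow$ and, when $a<b$, $a^\downarrow\to b^\downarrow$;
- *ascents* $b^\uparrow\to d^\downarrow$ and, when $a<b$, $b^\uparrow\to a^\uparrow$;
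- *forks* $b^\uparrow\to b'^\downarrow$.

Loops and parallel arcs are allowed. We call $b$ the *child* of the descent or ascent.

The mirror symmetry preserves $N$ and exchanges descents with ascents. The definition also gives the following property.

> $(\star)$ A descent or an ascent remains an arc of $N$ when its child is replaced by a later element of $\mathrm{Ch}$.

**Lemma 4.**

1. The network $N$ has an $r$-linkage. If $\mathcal Z=\emptyset$, it has one with at most $r$ jumps.
2. If $N$ has an $r$-linkage with $j$ jumps, then $V$ can be rebuilt with $j+2$ variables. If a descent and an ascent of this linkage have the same child, then $j+1$ variables suffice.

*Proof.* 1. Consider a maximal section of an original path inside $V$. It never passes from a $\downarrow$ node to an $\uparrow$ node. It can therefore be replaced by a descent if all its nodes are $\downarrow$, by an ascent if all are $\uparrow$, and by a fork otherwise. If $\mathcal Z=\emptyset$, the same argument applies to the whole section between the first and the last node in $V$.

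2. Realise the node $t$ as $t^\uparrow\to t^\downarrow$. Realise each fork by a new variable placed before all outside variables. Realise each descent or ascent by a new variable $v$ placed just before its child. A descent uses only $v^\downarrow$ and an ascent only $v^\uparrow$, so the two can share $v$ when they have the same child. ∎

**Proposition 2 (Few jumps suffice).** The network $N$ has an $r$-linkage with at most $2r-1$ jumps, or one with $2r$ jumps in which a descent and an ascent have the same child.

*Proof.* Let $L$ be an $r$-linkage with the fewest jumps, and apply Lemma 2. We may assume that $L$ has a jump. Below, descents and ascents are those of $L$ unless stated otherwise. The mirror symmetry acts on potentials by $p^\pm\mapsto\omega-p^\mp$, and so reverses the order of the levels.

**Step 1: excursions.** Take a descent with child $b$. Follow $L$ from $b^\downarrow$ until the first node of $\mathcal Z$ or, if there is none, until the path ends. For $w\notin\mathcal Z$, the only arcs out of $w^\downarrow$ are descents and free arcs along directed edges.

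We cannot meet a second descent on the way. Its child would be later than $b$, so by $(\star)$ one descent could replace both, contradicting minimality. The section is thus $w_0^\downarrow,\dots,w_m^\downarrow$ for a directed path $b=w_0\to\dots\to w_m$.

If $w_m\in\mathcal Z$, the *excursion* of the descent is the path
$$w_0^\downarrow\to\dots\to w_m^\downarrow=w_m^\uparrow\to\dots\to w_0^\uparrow,$$
whose second half need not belong to $L$. Otherwise, the excursion is the section itself, which ends with $p^+=\omega$.

In both cases the excursion consists of free arcs, avoids $t$, and ends with potential at least $p^+(b^\uparrow)$. Distinct descents have disjoint sections, hence disjoint excursions. Excursions of ascents are defined by mirror symmetry, and they are also pairwise disjoint. By (G2):

- **(E1)** The excursion of a descent with child $b$ and level $k$ contains a gate of each level $\ell$ with $k<\ell\le p^+(b^\uparrow)$.
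- **(E2)** The excursion of an ascent with child $b$ and level $k$ contains a gate of each level $\ell$ with $p^-(b^\downarrow)<\ell<k$.

Properties $(\star)$ and (a) give one more fact.

- **(E3)** If an ascent has child $b_0$ and level $k$, then $p^+(b^\uparrow)\ge k-1$ for every $b\in\mathrm{Ch}$ with $b\ge b_0$.

Put
$$\alpha=\max_{b\in\mathrm{Ch}}p^-(b^\downarrow),\qquad \beta=\min_{b\in\mathrm{Ch}}p^+(b^\uparrow).$$
Applying (a) to the forks of $N$ gives $\alpha\le\beta+1$. In $L$, descents have level at most $\alpha$, ascents have level at least $\beta+1$, and forks satisfy both bounds.

**Step 2: the case $\alpha=\beta+1$.** Call this value $h$. The free arcs at $t$ give $p^-(t)\le h-1$ and $p^+(t)\ge h$, so $t$ is a gate of level $h$.

Let $j$ be the number of jumps of level $h$, so that $j\le r-1$. The other jumps form a set $D$ of descents below level $h$ and a set $U$ of ascents above it. If both sets are empty, we are done. Otherwise, choose a jump in $D\cup U$ with the earliest child. By symmetry, assume that it is an ascent.

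By (E3), $p^+(b^\uparrow)\ge h$ for the child $b$ of each descent in $D$. By (E1), the excursion of each such descent contains a gate of level $h$. These gates are distinct nodes other than $t$, so (G1) gives
$$j+|D|\le r-1.$$
Each ascent in $U$ either is a gate of level $h+1$ or, by (E2), has such a gate on its excursion. Hence $|U|\le r$, and $L$ has at most $2r-1$ jumps.

**Step 3: counting when $\alpha\le\beta$.** Now $L$ has no fork. If it has descents, let $\lambda$ be their highest level. Each descent either is a gate of level $\lambda$ or, by (E1), has such a gate on its excursion. There are therefore at most $r$ descents. Symmetrically, there are at most $r$ ascents.

We are done unless there are exactly $r$ of each, which we now assume. Let $\mu>\lambda$ be the lowest level of an ascent. By symmetry, assume that a jump with the earliest child is an ascent $f:b_0^\uparrow\to y$.

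The level of $f$ is $\mu$. If it were larger, (E3) and (E1) would give a gate of level $\mu$ on each of the $r$ descent excursions. Together with an ascent of level $\mu$, this would make $r+1$ gates.

**Step 4: rerouting.** Define the *band* as the set of nodes with $p^+\ge\lambda$ and $p^-<\mu$. The $i$-th path of $L$ meets the band in a non-empty section, from a node $u_i$ to a node $v_i$. This section has only free arcs, since no jump has level strictly between $\lambda$ and $\mu$.

The node $u_i$ is a gate of level $\lambda$ or the head of a descent of level $\lambda$. The node $v_i$ is a gate of level $\mu$ or the tail of an ascent of level $\mu$. Put $T=\{v_1,\dots,v_r\}$. This set contains $b_0^\uparrow$ and every node that is a gate of level $\mu$.

The count of descents in Step 3 accounts for all $r$ gates of level $\lambda$. Consequently each descent excursion contains exactly one $u_i$, and no gate of level $\lambda$ after it. Let $E_i$ follow that excursion from $u_i$ up to the first gate of level $\mu$, or to its end if it meets no such gate.

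The path $E_i$ lies in the band, for two reasons.

- The excursion ends with $p^+\ge\beta\ge\lambda$. If a node after $u_i$ had $p^+<\lambda$, then (G2) would give another gate of level $\lambda$ later on.
- We have $p^-(u_i)<\mu$, and along free arcs the potential stays below $\mu$ until a gate of level $\mu$ is met.

If $E_i$ does not end at a gate of level $\mu$, it ends with $p^+<\mu\le\omega$. Its last node is then $b^\uparrow$, where $b$ is the child of a descent.

Let $T'$ be the set of last nodes of the paths $E_i$. Consider the band with its free arcs, and the matroid of sets linked from $\{u_1,\dots,u_r\}$. Both $T$ and $T'$ are bases. There are two cases.

- Suppose $b_0^\uparrow\in T'$. Since $p^+(b_0^\uparrow)=\mu-1$, this node is not a gate of level $\mu$. Hence $b_0$ is the child of a descent, and $L$ is as required.
- Otherwise, basis exchange gives $x\in T'\setminus T$ such that $(T\setminus\{b_0^\uparrow\})\cup\{x\}$ is a basis. Since $x\notin T$, we have $x=b^\uparrow$ for the child $b$ of a descent. Replace the sections of $L$ in the band by disjoint paths to this new basis. Replace $f$ by the ascent $b^\uparrow\to y$, which exists by $(\star)$. The other nodes of $L$ lie outside the band, so the result is an $r$-linkage. It has $2r$ jumps and keeps all the descents, one of which shares the child $b$ with the new ascent. ∎

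**Theorem 1 (Infinity is at most $2r+1$).** For every admissible C-DAG, every query $Q$ and every $r\ge1$,
$$\rho(\mathcal G^C,Q)\ge r\iff\rho(\mathcal G^C_{\le 2r+1},Q)\ge r.$$
If $\mathcal Z=\emptyset$, the same holds with $r+2$ in place of $2r+1$.

*Proof.* The implication from right to left follows from Proposition 1. For the converse, take a valid order with an $r$-linkage and rebuild the oversized clusters one at a time. By Lemmas 3 and 4 and Proposition 2, each needs at most $2r+1$ variables, or $r+2$ if $\mathcal Z=\emptyset$. Add unused variables to reach exactly that size. No other cluster changes size during a rebuilding. ∎

**Theorem 2 (Infinity is at least $2r+1$).** For every $r\ge1$, neither bound in Theorem 1 can be lowered. This holds without bidirected edges or mutilations, and with only one cluster of size greater than one.

*Proof.* In both examples, lower-case letters denote clusters of size one and $i$ ranges over $1,\dots,r$. We take $\mathcal X=\{x_1,\dots,x_r\}$ and $\mathcal Y=\{y_1,\dots,y_r\}$.

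*With conditioning.* Let $\mathcal Z=\{z_1,\dots,z_r,u,w\}$, and take the edges
$$x_i\to V\to z_i\to w\to V,\qquad V\to y_i\to u\to x_i .$$
A valid order puts every $y_i$ before $u$, and every $x_i$ after $u$. It also puts every $z_i$ before $w$, and some variable of $V$ after $w$.

Each path of a linkage starts with $x_i^\uparrow,x_i^\downarrow,v^\downarrow$ for some $v\in V$ with $v>u$. This $v$ is too late to be a parent of any $y_j$. The next node is therefore some $z_j$, which gives $v<w$. Later, the path first reaches $\mathcal Y$ from a node $v'^\downarrow$ with $v'\in V$ and $v'<u$.

An $r$-linkage thus needs $r$ variables of $V$ before $u$ and $r$ between $u$ and $w$. Counting the variable after $w$, we get $\#V\ge2r+1$.

With $2r+1$ variables, the order
$$(v'_i)_i,\ (y_i)_i,\ u,\ (x_i)_i,\ (v_i)_i,\ (z_i)_i,\ w,\ v^*$$
is valid. The paths $x_i\to v_i\to z_i\leftarrow v'_i\to y_i$ give an $r$-linkage.

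*Without conditioning.* Take the edges
$$x_i\to a_i\to V\to y_i\to w\to V,\qquad V\to u\to a_i .$$
A valid order has a variable of $V$ before $u$ and one after $w$. Each path starts with $x_i^\uparrow,x_i^\downarrow,a_i^\downarrow,v^\downarrow$ and then follows directed edges to some $y_j$. Hence $u<v<w$, and an $r$-linkage needs $\#V\ge r+2$. This size is attained by the order
$$v_0,\ u,\ (x_i)_i,\ (a_i)_i,\ (v_i)_i,\ (y_i)_i,\ w,\ v^*.\qquad ∎$$

### 5.2 A graphical criterion for the rank

Apply Definition 1 directly to $\mathcal G^C$, ignoring its loops. Give each node of a cluster $V$ the weight $\#V$. Let $\tau=\tau(\mathcal G^C,Q)$ be the least weight of a node set that meets every path from $\mathcal X^\uparrow$ to $\mathcal Y^\downarrow$. It equals the maximum flow with these weights as node capacities, so it can be computed in polynomial time.

Call a cluster *cyclic* if it lies on a directed cycle through at least two clusters.

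**Theorem 3 (Cut criterion).** Let $\mathcal G^C$ be admissible, with $c$ cyclic clusters. For every query:

1. $\tau-2c\le\rho\le\tau$. In particular, $\rho=\tau$ for acyclic C-DAGs.
2. If every cluster has at least $s\ge2$ variables, then $\rho\ge\left(\frac12-\frac1s\right)\tau$.

*Proof. Upper bound.* A path in the walk graph of a compatible graph projects to a walk in that of $\mathcal G^C$. The $\tau$ nodes lying over a minimum cut therefore meet every path of a linkage.

*Additive bound.* We pipeline the flow, as is done for communication networks with cycles (Ahlswede et al., 2000).

Write $V=\{V_0,\dots,V_{\#V-1}\}$ and give $V_k$ the time $k/\#V$. Order the strongly connected components topologically, and order the variables of each component by time. Among the variables of time zero, put the clusters of size one last, in topological order. Break other ties arbitrarily. For every edge $U\to V$, the variable $U_0$ precedes the last variable of $V$, so the order is valid.

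For $\theta\in[0,1)$, put $k=\lfloor\theta\,\#V\rfloor$, $o_V=V_k$ and $i_V=V_{(k+1)\bmod\#V}$. Lift the arcs of the cluster walk graph as follows.

- The two arcs coming from $U\to V$ lift to $o_U^\downarrow\to i_V^\downarrow$ and $i_V^\uparrow\to o_U^\uparrow$.
- An arc $U^\uparrow\to V^\downarrow$ that comes from a bidirected edge, or has $U=V$, lifts to $i_U^\uparrow\to i_V^\downarrow$.

Take a cluster flow of value $\tau$ and average its lift over a uniform $\theta$. Spread its supply and demand uniformly within each cluster. Both $o_V$ and $i_V$ are uniform on $V$. Hence each node receives and emits a fraction $1/\#V$ of the flow through its cluster node. We obtain a flow of value $\tau$ with at most one unit through each node.

Decompose this flow into paths and cycles. Discard those that meet a node of $V_0$ for some cyclic $V$. At most $2c$ units are lost.

Every remaining arc belongs to $W(\mathcal G_<,Q)$. The only case to check is an edge $U\to V$ inside a strongly connected component. There $i_V\ne V_0$, so the time of $o_U$ is at most $\theta$ and that of $i_V$ exceeds $\theta$. By integrality of maximum flows, $W(\mathcal G_<,Q)$ has a linkage of size at least $\tau-2c$.

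*Multiplicative bound.* Lower the capacity of each node of $V$ to
$$\left\lfloor\frac{\#V-1}{2}\right\rfloor\ \ge\ \left(\frac12-\frac1s\right)\#V .$$
There is an integral flow of value at least $(\frac12-\frac1s)\tau$. Decompose it into paths. Give each occurrence of a node its own variable, except that the two ends of an arc $V^\uparrow\to V^\downarrow$ share one.

This uses at most $\#V-1$ variables of $V$. The edges used form disjoint paths, so they have a topological order. Reserve one unused variable in each cluster and place the reserved variables after all others. The resulting order is valid and carries the required linkage. ∎

The next example shows that the constant $\frac12$ is optimal, and that the additive error can be linear in $c$.

**Theorem 4 (A two-way chain halves the rank).** Let $s\ge2$. There are C-DAGs without bidirected edges, with all clusters of size $s$, and queries without conditioning or mutilation, for each of the following:

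1. $\tau=2s$ and $\rho=s$;
2. $\tau-\rho\ge c/2$, for any prescribed even number $c\ge2$ of cyclic clusters.

*Proof.* Take the edges
$$Y'\to R_1\rightleftarrows R_2\rightleftarrows\cdots\rightleftarrows R_m\to X,\qquad X'\to R_m,\qquad R_1\to Y,$$
with $\mathcal X=\{X,X'\}$ and $\mathcal Y=\{Y,Y'\}$. The cluster walk graph has two disjoint paths. One goes from $X$ to $Y'$ through the nodes $R_i^\uparrow$, and the other from $X'$ to $Y$ through the nodes $R_i^\downarrow$. Since $\mathcal X^\uparrow$ has weight $2s$, we get $\tau=2s$.

1. Let $m=s(s+1)+1$, and suppose that a valid order has an $(s+1)$-linkage. Every path visits all the clusters $R_i$, and its first visits come in the order $R_m,\dots,R_1$.

   For each $i$, two paths make their first visit to $R_i$ at the same variable $v_i$. One of them, $P_i$, uses $v_i^\uparrow$. The other, $P_i'$, uses $v_i^\downarrow$. There are only $s(s+1)$ ordered pairs of distinct paths, so $(P_i,P'_i)=(P_j,P'_j)$ for some $i>j$.

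   Without conditioning, no path returns from $\downarrow$ to $\uparrow$. The first path goes from $v_i^\uparrow$ to $v_j^\uparrow$, which forces $v_j<v_i$. The second goes from $v_i^\downarrow$ to $v_j^\downarrow$, which forces $v_i<v_j$. This contradiction shows that $\rho\le s$.

   For equality, put $X'$ first and $Y$ last. Between them, put $s$ successive blocks, each listing one variable of $Y',R_1,\dots,R_m,X$ in this order. The order is valid because $s\ge2$, and each block gives one path.

2. Let $m=2$. In a $2s$-linkage, each path would use exactly one node of $R_1$ and one of $R_2$. The $s$ paths starting in $X'$ would use all their $\downarrow$ nodes, and the other paths all their $\uparrow$ nodes. Every variable of $R_1\cup R_2$ would then have a parent in that set, which is impossible in an ADMG. Thus $\rho\le\tau-1$. Take $c/2$ disjoint copies and the union of their queries. ∎

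**Remark.** In the first example, the unfolded graph of Yvernes (2025) contains every allowed edge between variables that are neither first nor last in their clusters. Its walk graph therefore has $2s-4$ disjoint paths, whereas $\rho=s$. For ranks, the acyclicity test cannot be dropped even when all clusters are large.

## 6 Hardness of Problem 1

We now show that a linear error is unavoidable for every efficient criterion, unless $\mathrm P=\mathrm{NP}$.

For a digraph $K$ with positive integer weights $w$, let $\operatorname{pc}(K,w)$ be the least number of directed walks that together visit each vertex $h$ exactly $w(h)$ times. With unit weights, this is the path cover number $\operatorname{pc}(K)$. Walks with prescribed numbers of visits, and their hardness, were studied by Jackson and Wormald (1990).

**Lemma 5.** Let $K$ be bipartite, with all weights at least two. One can construct in polynomial time a C-DAG and a query such that
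$$\rho=\sum_h w(h)-\operatorname{pc}(K,w).$$
The C-DAG has four clusters for each vertex $h$, of size $w(h)$ or $w(h)+2$. No bidirected edge, conditioning or mutilation is used.

*Proof.* Let $K_X$ and $K_Y$ be the two sides of $K$. For each $h$, create clusters $S_h,C_h,T_h$ of size $w(h)$, and $M_h$ of size $w(h)+2$. The edges are
$$S_h\to C_h\to T_h,\qquad C_h\to M_h,\qquad M_h\to C_{h'}\ \text{ for each arc }h\to h'.$$
Put $S_h$ and $T_h$ in $\mathcal X$ if $h\in K_X$, and in $\mathcal Y$ otherwise. A *step* from $h$ is a directed path $u\to m\to u'$ with $u\in C_h$, $m\in M_h$ and $u'\in C_{h'}$. Write $\bar w=\sum_h w(h)$.

- *From walks to linkages.* Given $p$ covering walks, assign the visits of $h$ to distinct variables of $C_h$. Realise the $\bar w-p$ moves by steps with distinct middle variables. Extend each step by its own parent in $S_h$ and its own child in $T_{h'}$.

  A step from $K_X$ then gives a directed path from $\mathcal X$ to $\mathcal Y$, which uses $u^\downarrow,m^\downarrow,u'^\downarrow$. A step from $K_Y$ gives a directed path from $\mathcal Y$ to $\mathcal X$, which is traversed backwards through $u'^\uparrow,m^\uparrow,u^\uparrow$. Consecutive steps start on opposite sides, so these paths form a linkage.

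  Put first all the $S_h$ and one unused variable of each $M_h$. Then list the walks with their middle variables, and finally all remaining variables. These include another variable of each $M_h$, so the order is valid. Hence $\rho\ge\bar w-p$.

- *From linkages to walks.* Let $\mathcal R$ consist of the clusters $S_h,C_h,T_h$ with $h\in K_X$, and the clusters $M_h$ with $h\in K_Y$. The only edges between $\mathcal R$ and its complement are the edges $C_h\to M_h$.

  Every path of an $r$-linkage leaves $\mathcal R$. It does so by an arc $u^\downarrow\to m^\downarrow$ with $h\in K_X$, or by an arc $m^\uparrow\to u^\uparrow$ with $h\in K_Y$. In the first case the next node is some $u'^\downarrow$. In the second case the previous node is some $u'^\uparrow$. Either way the path contains a step, and we select one such step per path.

  Selected steps from the same side are disjoint. Each variable of $\bigcup_h C_h$ therefore has at most one incoming and one outgoing selected step. By acyclicity, the $r$ steps partition these $\bar w$ variables into $\bar w-r$ paths. Hence $\operatorname{pc}(K,w)\le\bar w-r$. ∎

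We use the following hardness result (Papadimitriou and Yannakakis, 1993; see Engebretsen and Karpinski, 2006, for an explicit gap). There is $\delta>0$ such that it is NP-hard to estimate, within $\delta q$, the length of a shortest tour of $q$ cities whose distances are all $1$ or $2$.

**Theorem 5 (A linear error is unavoidable).** There is $\varepsilon>0$ such that, for every fixed $s\ge2$, it is NP-hard to estimate $\rho$ within $\varepsilon n$ on C-DAGs with $n$ clusters of sizes between $s$ and $s+3$. This holds without bidirected edges, conditioning or mutilation.

*Proof.* Let $H$ be the undirected graph of pairs of cities at distance one, and let $\operatorname{pc}(H)$ be the least number of disjoint paths covering its vertices. The shortest tour has length $q+\operatorname{pc}(H)$, or one less if $H$ has a Hamiltonian cycle. We transform $H$ twice without changing this number.

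*Making the graph bipartite.* Replace each vertex $g$ by an arc $g^-\to g^+$. Replace each edge $gg'$ by the arcs $g^+\to g'^-$ and $g'^+\to g^-$. Call the result $H'$. Every path cover of $H$ gives one of $H'$ of the same size.

Conversely, suppose that a cover of $H'$ omits the arc $g^-\to g^+$. Then $g^-$ ends a path and $g^+$ starts one. Moving $g^-$ in front of $g^+$ does not increase the number of paths. Repeating this yields a cover of $H$, so $\operatorname{pc}(H')=\operatorname{pc}(H)$.

*Making the weights large.* Attach to each vertex $h$ of $H'$ a new vertex $h^*$, with arcs $h\rightleftarrows h^*$. Set $w(h)=s+1$ and $w(h^*)=s$. The resulting digraph $K$ is bipartite. Replacing each visit of $h$ by $h(h^*h)^s$ shows that $\operatorname{pc}(K,w)\le\operatorname{pc}(H')$.

For the converse, take $p$ covering walks of $(K,w)$ and cut them into maximal blocks over the pairs $\{h,h^*\}$. Call a block *inner* if it contains neither end of its walk, and *whole* if it is an entire walk. The number of visits to $h$ minus the number of visits to $h^*$ is:

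- exactly $1$ in an inner block;
- at least $-1$ in a whole block;
- at least $0$ in any other block.

These differences add up to $1$. If $h$ has $a_h$ inner blocks and $b_h$ whole blocks, it follows that $a_h\le1+b_h$.

Replace each block by its vertex $h$. This gives $p$ walks covering $H'$. Keep one occurrence of each $h$, an inner one if possible, and delete the others. Deleting an inner occurrence adds at most one walk. Deleting a whole occurrence removes one walk, and any other deletion adds none. Since $a_h-1\le b_h$, at most $p$ paths remain. Thus $\operatorname{pc}(K,w)=\operatorname{pc}(H)$.

Lemma 5 now gives a C-DAG with $n=16q$ clusters, of sizes between $s$ and $s+3$, such that
$$\rho=2q(2s+1)-\operatorname{pc}(H).$$
An estimate of $\rho$ within $\varepsilon n$ gives the tour length within $16\varepsilon q+1$. For $\varepsilon=\delta/32$, this is at most $\delta q$ as soon as $q\ge2/\delta$. ∎

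## 7 Conclusion

For linear Gaussian models, the reduction of clusters extends from d-separation to every rank $r$, with the exact threshold $2r+1$, or $r+2$ without conditioning. Exactness of the cluster graph for large clusters does not extend. Its minimum cut can overestimate the rank by a factor of two. Its additive error is at most linear in the number of clusters, which is optimal up to a constant among polynomial-time criteria unless $\mathrm P=\mathrm{NP}$.

Two questions remain open. The best coefficient of $c$ in Theorem 3 lies between $\frac12$ and $2$, and we have not determined it. We also do not know whether another efficient criterion can beat the factor two when all clusters are large.
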